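# Liquid Resource Types with Summation Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liquid resource types (LRT), introduced by Knoth et al., verify value-dependent resource bounds using only linear arithmetic. This article strengthens their soundness theorem. We extend LRT with *summation potentials*, which add up a linear-arithmetic term over user-defined multisets, and prove the extension sound for the whole higher-order, polymorphic core calculus. Given a certificate, each validity check still reduces to Presburger arithmetic. The new bounds can be multivariate, value-dependent and logarithmic at once, and they include the exact worst case of merge sort.

We also prove a converse: every first-order program with nonnegative costs has a type whose potential equals its cost on every input, whether or not it terminates. The corresponding statement for LRT is false. Finally, for first-order programs whose functional refinements and certificate shape are given, linear programming infers potentials from finitely many templates. If the program and its specification only compare keys, no templates are needed, and inference succeeds whenever a solution with bounded summands exists.

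## 1 Introduction

Consider a program that joins two lists of keys and emits one row for each match. On lists of length $n$ it may emit $n^2$ rows, but on disjoint lists it emits none. A useful bound has to look at the values in both lists together. If the program also sorts what it finds, the bound needs a logarithm too.

**Resource analysis.** Automatic amortized resource analysis (AARA) pays for a computation with *potential* stored in its inputs [3]. Its variants infer multivariate polynomial [4, 5], exponential [6] and logarithmic [7, 8] bounds in terms of the sizes and shapes of data. Dependent type systems express much more [11–14], but their side conditions range over rich languages for which there is no decision procedure.

**Liquid resource types.** Knoth, Wang, Reynolds, Hoffmann and Polikarpova [1] obtain value-dependent bounds with side conditions in linear arithmetic. Their main theorem says that a well-typed program never exhausts a budget that covers its potential. They list three limitations of their approach [1, §4.3]:

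- Bounds must follow the structure of the input, which excludes $n\log n$ for merge sort on lists.
- Multivariate bounds are not supported.
- Value-dependent bounds are checked but not inferred.

*Can these limitations be overcome without leaving linear arithmetic?*

**Summation potentials.** We let a potential be a sum of a linear-arithmetic term over one or more multisets, or *bags*. The join and merge sort receive the potentials
$$\sum_{a\in \mathsf{El}(x),\ b\in \mathsf{El}(y)}[a=b]\qquad\text{and}\qquad \sum_{p\in\mathsf{Pow}}(|\ell|-p)^+ .$$
Here $\mathsf{El}$ gives the elements of a list, $\mathsf{Pow}=\{1,2,4,\dots\}$, $[\psi]$ is the indicator of $\psi$, and $t^+=\max(t,0)$. The type checker never evaluates a sum. It compares summands, and it moves potential along known inclusions between bags.

**Contributions.** We call the resulting system LRTΣ and prove the following.

1. *Soundness* (Theorem 3.4). The theorem covers higher-order functions, polymorphic recursion and negative costs, and contains the theorem of [1] as a special case. Certificates for validity are checked in Presburger arithmetic (Lemma 3.1).
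2. *Completeness* (Theorem 3.6). Every first-order program with nonnegative costs has a computable typing that is exact on all inputs. No oracle for arithmetic is needed.
3. *Inference* (Theorem 3.7). For first-order programs with given refinements and certificate shape, the solutions over finitely many templates form a computable polyhedron. In the comparison-based case, one canonical set of templates is complete for all bounded summands.
4. *Separation* (Proposition 4.1). Every LRT typing of the join that accepts all lists charges $\Omega(n^2)$ on some inputs of cost zero. LRTΣ types the join exactly.

## 2 Overview

We first recall how LRT stores potential, and then illustrate the new reasoning steps.

### 2.1 Background: Liquid Resource Types

The type $\{B\mid\psi\}^\phi$ contains the values $\nu$ of base type $B$ that satisfy $\psi$, each carrying $\phi$ units of potential. Potential pays for `tick` expressions, which define the cost model. A datatype declaration can also distribute potential over the nodes of a structure. In this way a list can carry one unit for each of its inversions.

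An annotation on one list sees another list only through a *measure*, which is a fixed tuple of numbers and Booleans such as the length. It therefore cannot relate all elements of one list to all elements of the other.

### 2.2 Our Contribution: Summation Potentials

**Sums over data.** The following join ticks once per match.

```
scan (k, l) = match l with
  []   -> ()
  h::t -> if k = h then tick 1 (scan (k, t)) else scan (k, t)

join (x, y) = match x with
  []   -> ()
  h::t -> let _ = scan (h, y) in join (t, y)
```

We give `scan` the potential $\sum_{b\in\mathsf{El}(\ell)}[k=b]$ and `join` the double sum above. Matching $x$ against $h::t$ establishes $\mathsf{El}(x)=\{h\}+\mathsf{El}(t)$. This lets us *exchange* the potential of `join` for
$$\sum_{b\in\mathsf{El}(y)}[h=b]\;+\sum_{a\in \mathsf{El}(t),\ b\in \mathsf{El}(y)}[a=b],$$
which pays for the two calls. The same exchange in `scan` releases $[k=h]$, which pays for the tick.

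**Sums over scales.** The bag $\mathsf{Pow}$ is defined by $\mathsf{Pow}=\{1\}+\sum_{p\in \mathsf{Pow}}\{2p\}$. One exchange along this equation turns $W(n)=\sum_{p\in\mathsf{Pow}}(n-p)^+$ into
$$(n-1)^+ +\sum_{p\in\mathsf{Pow}}(n-2p)^+ .$$
In merge sort, the first term pays for merging. The second pays for the recursive calls, because
$$n=n_1+n_2\ \wedge\ n_2\le n_1\le n_2+1\ \Longrightarrow\ (n-2p)^+=(n_1-p)^++(n_2-p)^+ .\tag{1}$$
Indeed, the integers $n_1-p$ and $n_2-p$ differ by at most one, so they never have strictly opposite signs. Formula (1) is linear arithmetic and holds for every $p$. Yet for $n\geq 1$ the bound is
$$W(n)=n\lceil\log_2n\rceil-2^{\lceil\log_2n\rceil}+1,$$
the classical worst-case number of comparisons [20].

## 3 Technical Details

The term language, the type structure and the typing rules are those of [1]. We restate them so that the proofs can be read independently. The new material is the language of potentials and its validity relation.

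### 3.1 A Resource-Aware Core Language

$$\begin{aligned}
a&::=x\mid n\mid\mathsf{true}\mid\mathsf{false}\mid\mathsf{triv}\mid\mathsf{pair}(a_1,a_2)\mid C_j(a_0,\langle\vec a\rangle)\\
\hat a&::=a\mid\lambda x.e\mid\mathsf{fix}\,f.x.e\mid op\\
e&::=\hat a\mid\mathsf{if}(a,e_1,e_2)\mid\mathsf{matp}(a,x_1.x_2.e)\mid\mathsf{matd}(a,\overrightarrow{C_j(x_0,\langle\vec x\rangle).e_j})\\
&\quad\mid\mathsf{app}(\hat a_1,\hat a_2)\mid\mathsf{let}(e_1,x.e_2)\mid\mathsf{impossible}\mid\mathsf{tick}(c,e)
\end{aligned}$$

Values are closed atoms $\hat a$, and those of the form $a$ are *scalar*. A primitive $op$ maps a pair of naturals to a natural or a Boolean, as given by a linear-arithmetic term.

Evaluation $\langle e,p\rangle\mapsto\langle e',p'\rangle$ is deterministic and call-by-value. For $c\in\mathbb Z$, the step $\langle\mathsf{tick}(c,e),p\rangle\mapsto\langle e,p-c\rangle$ requires $p\ge c$. All other steps leave the budget unchanged, and $\mathsf{impossible}$ is stuck. We allow any real budget $p\ge0$.

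### 3.2 Types and Refinements

**Ordinary refinements.** We call the refinements of LRT *ordinary*. They are simply typed λ-terms over linear arithmetic, with conditionals and with quantifiers over first-order sorts. A program variable stands for the interpretation $\mathcal I(v)$ of its value. This is the value itself on literals, is componentwise on pairs, and on a datatype is a measure of first-order sort declared by constructor equations.

For Section 3.6 we add a symbol $\mathsf{pr}(t,t')$ for Cantor's injective pairing function. Its arguments may not contain λ-bound or quantified variables. The checker treats it as uninterpreted.

**Bags.** A bag of arity $k$ is a function $\mathbb N^k\to[0,\infty]$. Sums over a bag count multiplicities, with $0\cdot\infty=0$. Inclusion $\sqsubseteq$ is the pointwise order.

A *bag atom* $A$ is either a global bag $G$, or a bag measure $M$ applied to a variable or to a component of a pair-typed variable. *Potentials* $\phi$ and *bag expressions* $E$ are finite sums of terms of the respective forms
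$$\sum_{\vec s_1\in A_1,\dots,\vec s_d\in A_d}c\cdot t\qquad\text{and}\qquad\sum_{\vec s_1\in A_1,\dots,\vec s_d\in A_d}c\,[\psi]\,\{\vec t\,\}.$$
Here $d\ge0$, $c\in\mathbb Q_{\ge0}$, the terms $t,\vec t$ and the formula $\psi$ are ordinary, and $\{\vec t\,\}$ is a singleton. We call $c\cdot t$ a *kernel*. Kernels are closed under addition, truncated subtraction and multiplication by $c[\psi]$.

A sum over a bag expression is expanded by distributivity and the rule $\sum_{\vec s\in\{\vec t\}}\phi=\phi[\vec t/\vec s]$. Since multiplicities in bag expressions are guarded constants, expansion never leaves linear arithmetic. We write $\#E(\vec t\,)=\sum_{\vec s\in E}[\vec s=\vec t\,]$ for the multiplicity of $\vec t$ in $E$.

**Declarations.** A bag measure has one equation $M(C_j(x_0,\langle\vec x\rangle))=E_j$ per constructor, where the free variables of $E_j$ are among $x_0,\vec x$. Substituting an atom for a variable unfolds these equations.

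Global bags are given by a finite system of closed equations $G_i=E_i$. The right-hand sides are monotone and preserve suprema of increasing sequences. The system therefore has a least solution, the limit of its iterates from zero, and this is its meaning. The bag $\mathsf{Nat}=\{0\}+\sum_{s\in\mathsf{Nat}}\{s+1\}$ is predefined.

**Types.** A refinement $\chi$ is a conjunction of an ordinary formula and inclusions $E\sqsubseteq E'$. The refinement $a\doteq a'$ asserts $\mathcal I(a)=\mathcal I(a')$, together with both inclusions between corresponding bag measures of $a$ and $a'$ or of their pair components.
$$\begin{aligned}
B&::=\mathsf{nat}\mid\mathsf{bool}\mid\mathsf{unit}\mid B_1\times B_2\mid D^\theta\mid m\cdot\alpha &\qquad T&::=R^\phi\\
R&::=\{B\mid\chi\}\mid m\cdot(x{:}T_x\to T)& S&::=T\mid\forall\alpha.S
\end{aligned}$$
Types $\{B\mid\chi\}^\phi$ are *scalar*. Multiplicities $m$ lie in $\mathbb N\cup\{\infty\}$, and an unmarked arrow has $m=\infty$.

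An inductive type $D^\theta$ carries an ordinary annotation $\theta$. Each constructor $C_j$ has a scalar content type $T_j$, an extraction function $\pi_j$ and a shift function $\lhd_j$. As in [1], we require of the declaration that, for every content of type $T_j$, both functions are monotone and additive in $\theta$. Order and addition on annotations are pointwise.

An environment $\eta$ maps variables to values. It maps each type variable to a first-order sort and a partial function, from scalar values interpreted in that sort, to $[0,\infty]$. A scalar type then denotes a partial function $\Phi(\cdot:T)$ whose domain is the set of values of that type. It is zero on $\mathsf{nat}$, $\mathsf{bool}$ and $\mathsf{unit}$, additive on pairs, and satisfies
$$\begin{aligned}
\Phi(v:m\cdot\alpha)&=m\cdot\eta(\alpha)(v),\\
\Phi(v:\{B\mid\chi\}^\phi)&=\Phi(v:B)+\phi[v/\nu]\quad\text{if }\chi[v/\nu]\text{ holds},\\
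\Phi(C_j(v_0,\langle\vec v\rangle):D^\theta)&=\Phi(v_0:T_j)+\pi_j(v_0)(\theta)+\textstyle\sum_i\Phi(v_i:D^{\lhd_j(v_0)(\theta).i}).
\end{aligned}$$

### 3.3 Comparing Potentials

A context $\Gamma$ lists variable bindings, type variables, path conditions and free potentials. Its *hypotheses* are its path conditions and the outermost refinements of its scalar variables. An ordinary formula is valid in $\Gamma$ if it follows from the ordinary hypotheses under every interpretation of $\mathsf{pr}$.

An inclusion is *available* in $\Gamma$ if it is a hypothesis, one direction of a global definition, or of the form $\{t\}\sqsubseteq\mathsf{Nat}$.

To normalize a potential, collect the terms that sum over the same multiset of atoms. Then average each kernel over the permutations of summation variables that range over identical atoms. Missing terms have kernel zero. We manipulate a potential $F$, the *balance*, in two ways.

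- **Payment.** $F$ *can pay* $\phi$ if each kernel of $F$ is validly at least the corresponding kernel of $\phi$, with the summation variables treated as fresh. The new balance $F-\phi$ is the kernelwise truncated difference.
- **Exchange.** Choose an available inclusion $E\sqsubseteq E'$ and a potential $w(\vec s)$, the *weight*. Pay $\sum_{\vec s\in E'}w$, and then add $\sum_{\vec s\in E}w$ to the balance.

A *certificate* for $\Gamma\models F\ge\phi$ is a list of exchanges leading from $F$ to a balance that can pay $\phi$. An equation needs a certificate in each direction. We put $\Gamma\models E\sqsubseteq E'$ if $\Gamma\models\#E'(\vec u)\ge\#E(\vec u)$ for fresh $\vec u$.

**Lemma 3.1 (Validity).**

1. Checking a certificate reduces to finitely many Presburger sentences.
2. A valid judgment is true in every environment that satisfies the hypotheses of $\Gamma$.
3. The relation $\Gamma\models\cdot\ge\cdot$ is a preorder and is preserved by adding hypotheses.

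*Proof.* (1) A payment gives finitely many ordinary implications. We β-normalize them and clear denominators. We then replace each $\mathsf{pr}$-term by a fresh variable and assume the congruence axioms for these terms. This is Ackermann's reduction, and it applies because the terms contain no quantified variables. The sort of a type variable has only equality, so it can be coded by an initial segment of $\mathbb N$, and only finitely many sizes need to be considered.

(2) All summands are nonnegative, so normalization preserves values. If $F$ can pay $\phi$, then $F=\phi+(F-\phi)$ holds summand by summand. If $E\sqsubseteq E'$ is true, then $\sum_Ew\le\sum_{E'}w$. Hence the value of the balance never increases. No cancellation is used, so the argument also covers infinite sums.

(3) A payment remains possible under more hypotheses. It also remains possible from a kernelwise larger balance, and then leaves a kernelwise larger remainder. Certificates can therefore be concatenated. ∎

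### 3.4 Typing Rules

**Sharing.** The judgment $S\curlyvee S_1\mid S_2$ relates types with the same shape and refinements. Each multiplicity, annotation $\theta$ and potential $\phi$ of $S$ must validly be the sum of its two counterparts. This applies recursively to products and content types. Schemas and the argument and result types of arrows are copied unchanged. Contexts are shared entry by entry. A type or context is *potential-free* if it shares into two copies of itself.

**Subtyping.** Subtyping is covariant in products and content types. It may decrease $m$ and $\theta$. It may replace $\{B\mid\chi\}$ by $\{B\mid\chi'\}$ if $\Gamma,\nu{:}\{B\mid\chi\}\models\chi'$, and $R^\phi$ by $R^{\phi'}$ if $\Gamma,\nu{:}R\models\phi\ge\phi'$. Arrows are contravariant in the argument, and their results are compared under the smaller argument type.

**Scaling and instantiation.** The operation $m\times{}$ multiplies the annotations that sharing splits. For $m=\infty$, it is defined only when the affected $\theta$ and $\phi$ are zero. For scalar $U$, the substitution $[U/\alpha]$ replaces $m\cdot\alpha$ by $m\times U$. The outermost refinement and potential of $m\times U$ are conjoined with, and added to, those of the nearest enclosing annotated type.

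In the table, a rule that mentions $\Gamma_1,\Gamma_2$ has the extra premise $\Gamma\curlyvee\Gamma_1\mid\Gamma_2$. All types must be well scoped, and refinements mention only scalar variables. We write $\mathsf{free}(\Gamma)$ for the sum of the free potentials and the outermost potentials of bindings, and $|\Gamma|$ for $\Gamma$ with these erased.

| Rule | Premises | Conclusion |
|---|---|---|
| A-Var | $\Gamma(x)=\{B\mid\chi\}^\phi$ | $\Gamma\vdash x:B$ |
| A-Lit | $a$ is a literal of type $B$ | $\Gamma\vdash a:B$ |
| A-Pair | $\Gamma_1\vdash a_1:B_1$; $\Gamma_2\vdash a_2:B_2$ | $\Gamma\vdash\mathsf{pair}(a_1,a_2):B_1\times B_2$ |
| A-Cons | $\Gamma_1\vdash a_0::T_j$; $\Gamma_2\vdash\langle\vec a\rangle:\prod_iD^{\lhd_j(a_0)(\theta).i}$ | $\Gamma,\pi_j(a_0)(\theta)\vdash C_j(a_0,\langle\vec a\rangle):D^\theta$ |
| Atom | $\Gamma\vdash a:B$ | $\Gamma\vdash a::\{B\mid\nu\doteq a\}$ |
| Var | $\Gamma(x)=S$ | $\Gamma\vdash x::S$ |
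| Op | $op$ has result type $B$ | $\Gamma\vdash op::x{:}\mathsf{nat}\times\mathsf{nat}\to\{B\mid\nu=op(x)\}$ |
| Imp | $\Gamma\models\bot$ | $\Gamma\vdash\mathsf{impossible}::T$ |
| Tick-P | $c\ge0$; $\Gamma\vdash e::T$ | $\Gamma,c\vdash\mathsf{tick}(c,e)::T$ |
| Tick-N | $c<0$; $\Gamma,-c\vdash e::T$ | $\Gamma\vdash\mathsf{tick}(c,e)::T$ |
| Cond | $\Gamma\vdash a:\mathsf{bool}$; $\Gamma,a\vdash e_1::T$; $\Gamma,\neg a\vdash e_2::T$ | $\Gamma\vdash\mathsf{if}(a,e_1,e_2)::T$ |
| MatP | $\Gamma_1\vdash a:B_1\times B_2$; $\Gamma_2,x_1{:}B_1,x_2{:}B_2,a\doteq\mathsf{pair}(x_1,x_2)\vdash e::T$ | $\Gamma\vdash\mathsf{matp}(a,x_1.x_2.e)::T$ |
| MatD | $\Gamma_1\vdash a:D^\theta$; $\Gamma_2,\Theta_j\vdash e_j::T$ for all $j$ | $\Gamma\vdash\mathsf{matd}(a,\dots)::T$ |
| Let | $\Gamma_1\vdash e_1::S$; $\Gamma_2,x{:}S\vdash e_2::T$ | $\Gamma\vdash\mathsf{let}(e_1,x.e_2)::T$ |
| App | $\Gamma_1\vdash\hat a_1::1\cdot(x{:}T_x\to T)$; $\Gamma_2\vdash\hat a_2::T_x$ | $\Gamma\vdash\mathsf{app}(\hat a_1,\hat a_2)::T[\hat a_2/x]$ |
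| Abs | $\Gamma$ potential-free; $\Gamma,x{:}T_x\vdash e::T$ | $\Gamma\vdash\lambda x.e::x{:}T_x\to T$ |
| Abs-Lin | $m<\infty$; $\Gamma,x{:}T_x\vdash e::T$ | $m\times\Gamma\vdash\lambda x.e::m\cdot(x{:}T_x\to T)$ |
| Fix | $\Gamma$ potential-free; $S=\forall\vec\alpha.\,x{:}T_x\to T$; $\Gamma,f{:}S,\vec\alpha,x{:}T_x\vdash e::T$ | $\Gamma\vdash\mathsf{fix}\,f.x.e::S$ |
| Gen | $S$ potential-free; $\Gamma,\alpha\vdash \hat a::S$ | $\Gamma\vdash \hat a::\forall\alpha.S$ |
| Inst | $\Gamma\vdash e::\forall\alpha.S$; $U$ scalar | $\Gamma\vdash e::S[U/\alpha]$ |
| Sub | $\Gamma\vdash e::T$; $\Gamma\vdash T<:T'$ | $\Gamma\vdash e::T'$ |
| Transfer | $\Gamma'\vdash e::S$; $\lvert\Gamma\rvert=\lvert\Gamma'\rvert$; $\Gamma\models\mathsf{free}(\Gamma)\ge\mathsf{free}(\Gamma')$ | $\Gamma\vdash e::S$ |
| Relax | $\Gamma\vdash e::R^\phi$ | $\Gamma,\phi'\vdash e::R^{\phi+\phi'}$ |

When no bags are used, $\doteq$ is equality of interpretations and every valid LRT inequality has the empty certificate. Thus every LRT derivation is an LRTΣ derivation.

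### 3.5 Soundness

We use a step-indexed model in the style of Appel and McAllester [21]. By induction on $S$, define a set $\mathcal V_k[S]\eta$ of pairs $(v,r)$ with $0\le r<\infty$, and a set $\mathcal E_k[S]\eta$, as follows.

- For scalar $T$, $(v,r)\in\mathcal V_k[T]\eta$ if $\Phi(v:T)$ is defined and at most $r$.
- $(v,r)\in\mathcal V_k[(m\cdot(x{:}T_x\to T))^\phi]\eta$ if $v$ is a function value and some $c\in[0,\infty]$ satisfies two conditions. First, $\phi+mc\le r$. Second, $(\mathsf{app}(v,u),c+s)\in\mathcal E_j[T]\eta[x\mapsto u]$ for all $j\le k$ and $(u,s)\in\mathcal V_j[T_x]\eta$.
- $(v,r)\in\mathcal V_k[\forall\alpha.S]\eta$ if $(v,0)\in\mathcal V_k[S]\eta'$ for every extension $\eta'$ of $\eta$ to $\alpha$.
- $(e,r)\in\mathcal E_k[S]\eta$ if $r=\infty$, or if every $\langle e',r'\rangle$ reached from $\langle e,r\rangle$ in $j<k$ steps either can step or lies in $\mathcal V_{k-j}[S]\eta$.

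For finite $r$, write $(\eta,r)\Vdash_k\Gamma$ if the path conditions hold and $r$ is at least the sum of the free potentials and of numbers $r_x$ with $(\eta x,r_x)\in\mathcal V_k[\Gamma(x)]\eta$.

**Lemma 3.2 (Structure).** Let $\eta$ satisfy the hypotheses of the context.

1. If $S\curlyvee S_1\mid S_2$ and $(v,r)\in\mathcal V_k[S]\eta$, then $r=r_1+r_2$ with $(v,r_i)\in\mathcal V_k[S_i]\eta$. If $S$ is potential-free, then $r$ can be replaced by $0$. The same holds for contexts.
2. If $T<:T'$, then $\mathcal V_k[T]\eta\subseteq\mathcal V_k[T']\eta$, and likewise for $\mathcal E_k$.
3. If $1\le m<\infty$ and $(\eta,r)\Vdash_km\times\Gamma$, then $(\eta,r/m)\Vdash_k\Gamma$.
4. $\mathcal V_k[S[a/x]]\eta=\mathcal V_k[S]\eta[x\mapsto\eta a]$ and $\mathcal V_k[S[U/\alpha]]\eta=\mathcal V_k[S]\eta[\alpha\mapsto\Phi(\cdot:U)]$.

**Lemma 3.3 (Fundamental property).** Let $k\ge1$ and $(\eta,r)\Vdash_k\Gamma$. If $\Gamma\vdash a:B$, then $\Phi(\eta a:B)\le r$. If $\Gamma\vdash e::S$, then $(\eta e,r)\in\mathcal E_k[S]\eta$.

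Both lemmas are proved in Appendix A. They yield our main theorem.

**Theorem 3.4 (Soundness).** Suppose that $\Gamma\vdash e::S$ and that all variables of $\Gamma$ are scalar. Let $\eta$ give them values of their types that satisfy the path conditions, and let
$$\sum_{\phi\in\Gamma}\phi+\sum_{x\in\Gamma}\Phi(\eta x:\Gamma(x))\ \le\ p\ <\ \infty .$$
Then either

- $\langle\eta e,p\rangle\mapsto^*\langle v,p'\rangle$ with $(v,p')\in\mathcal V_k[S]\eta$ for all $k$, or
- evaluation from $\langle\eta e,p\rangle$ continues forever.

*Proof.* We have $(\eta,p)\Vdash_k\Gamma$ for every $k$. If evaluation stops after $j$ steps, apply Lemma 3.3 with every $k>j$. ∎

For scalar $S$, the first case says that $v$ satisfies all refinements of $S$ and that $\Phi(v:S)\le p'$. Taking $\Gamma$ to be a single constant and using no bags gives the soundness theorem of [1].

### 3.6 Completeness

**First-order programs.** A *first-order program* is a sequence of simply typed definitions $f=\mathsf{fix}\,f.x.b$ with bodies
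$$b::=a\mid\mathsf{tick}(c,b)\mid\mathsf{if}(a,b,b)\mid\mathsf{matp}(a,\dots b)\mid\mathsf{matd}(a,\dots b_j)\mid\mathsf{let}(\mathsf{app}(g,a),y.b).$$
Here $g$ is a primitive, $f$ itself or an earlier function. Base types contain no type variables, inner refinements or inner potential. Signatures have the form $x{:}\{B\mid\chi\}^\phi\to\{B'\mid\chi'\}^{\phi'}$. We call $\chi$ the precondition and $\chi'$ the postcondition.

A *ledger* for $f$ follows its body, starting with the hypothesis $\chi[x/\nu]$ and the balance $\phi[x/\nu]$. It may make exchanges at any point.

- At a branch, it enters each arm with the same balance and with that arm's path condition.
- At $\mathsf{tick}(c,\cdot)$, it pays $c$, or receives $-c$ if $c<0$.
- At a call, it certifies the callee's precondition and pays its argument potential. It then assumes the postcondition and receives the result potential.
- At a returned atom $a$, it certifies $\chi'[a/\nu]$ and pays $\phi'[a/\nu]$.

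**Lemma 3.5 (Ledgers).** From a ledger for each function one can compute a typing derivation for the given signatures.

The proof is in Appendix B. When all ticks are nonnegative, let $\mathrm{cost}(e)\in\mathbb N\cup\{\infty\}$ be the sum of the ticks in the finite or infinite run of $e$ with an unlimited budget.

**Theorem 3.6 (Completeness).** Given a first-order program with nonnegative ticks, one can compute declarations, signatures $f::x{:}B^{\phi_f}\to\{B'\mid\chi_f\}$, and a derivation with all its certificates, such that
$$\phi_f[v/\nu]=\mathrm{cost}(\mathsf{app}(f,v))\quad\text{for every value }v\text{ of type }B .$$
In particular, a budget $p$ suffices for $\mathsf{app}(f,v)$ if and only if $p\ge\phi_f[v/\nu]$.

*Proof.* **Codes.** Put $\ulcorner n\urcorner=n$, code Booleans by $0$ and $1$, and code $\mathsf{triv}$ by $0$. Code a pair by applying $\mathsf{pr}$ to the codes of its components. Give each datatype the measure
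$$\ulcorner C_j(x_0,\langle x_1,\dots,x_m\rangle)\urcorner=\mathsf{pr}(j,\mathsf{pr}(\ulcorner x_0\urcorner,\dots\mathsf{pr}(\ulcorner x_m\urcorner,0)\dots)).$$
Coding is injective on each type. If $a$ is an atom over variables $\vec z$, write $a^{\vec u}$ for the term $\ulcorner a\urcorner$ with $\vec u$ in place of the codes of $\vec z$.

**Bags.** For each subbody $b$ with scalar variables $\vec z$ in scope, declare global bags $K_b(\vec u)$ and $R_b(\vec u,o)$. They will record cost and result.

| $b$ | $K_b(\vec u)$ | $R_b(\vec u,o)$ |
|---|---|---|
| $a$ | $0$ | $[o=a^{\vec u}]$ |
| $\mathsf{tick}(c,b')$ | $c+K_{b'}(\vec u)$ | $R_{b'}(\vec u,o)$ |
| branch on $a$ with arms $b_j$ | $\sum_{j,\vec w}[\tau_j]K_{b_j}(\vec u,\vec w)$ | $\sum_{j,\vec w}[\tau_j]R_{b_j}(\vec u,\vec w,o)$ |
| $\mathsf{let}(\mathsf{app}(g,a),y.b')$ | $K_g(a^{\vec u})+\sum_wR_g(a^{\vec u},w)K_{b'}(\vec u,w)$ | $\sum_wR_g(a^{\vec u},w)R_{b'}(\vec u,w,o)$ |

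The test $\tau_j$ equates $a^{\vec u}$ with the code of the $j$-th pattern, where $\vec w$ stands for the codes of the pattern variables. For a defined function $g$, the bags $K_g$ and $R_g$ are those of its body. For a primitive, $K_{op}=0$ and
$$R_{op}(i,o)=\sum_{w_1,w_2}[i=\mathsf{pr}(w_1,w_2)\wedge o=\ulcorner op(w_1,w_2)\urcorner].$$
These equations abbreviate legal declarations. A summand $\sum_{\vec w}c[\psi]\prod_iG_i(\vec t_i)$ of $G(\vec u)$ stands for
$$\sum_{\vec u,\vec w\in\mathsf{Nat},\ \vec s_i\in G_i}c\,\big[\psi\wedge\textstyle\bigwedge_i\vec s_i=\vec t_i\big]\,\{\vec u\}.$$

**Exactness.** Let $\vec u$ code well-typed values for $\vec z$, and close $b$ with these values. We claim that $K_b(\vec u)=\mathrm{cost}(b)$. We also claim that $R_b(\vec u,o)$ is $1$ if $b$ returns a value with code $o$, and $0$ otherwise.

For the upper bounds, use induction on the iterates that define the least solution. At a branch, injectivity leaves exactly one $j$ and one $\vec w$, namely the arm taken and the codes of its bindings. At a call, the induction hypothesis leaves at most one $w$, the code of the callee's result, with multiplicity at most $1$. Thus only codes of well-typed values contribute, and each row of the table gives the claimed upper bound.

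For the lower bounds, use induction on $N$ to show two statements: the first $N$ steps of $b$ cost at most $K_b(\vec u)$, and $R_b(\vec u,\ulcorner v\urcorner)\ge1$ if $b$ returns $v$ within $N$ steps. Both are immediate for atoms and for $N=0$. Any other body takes a step before entering an arm, a callee or a continuation. The induction hypothesis therefore applies to these, and the corresponding row gives both statements.

**Ledgers.** Put $\phi_f=\#K_f(\ulcorner\nu\urcorner)$, and let $\chi_f$ be $\{(\ulcorner x\urcorner,\ulcorner\nu\urcorner)\}\sqsubseteq R_f$. We use two kinds of moves.

*Unfolding* exchanges $\#G(\vec t\,)$ along the definition of $G$, with weight $[\vec u=\vec t\,]$. Exchanges along inclusions $\{t\}\sqsubseteq\mathsf{Nat}$ then instantiate $\vec u$ with $\vec t$. Further such exchanges instantiate $\vec w$ with any chosen terms, immediately or later.

*Discharging* removes a factor $\#R_g(\ulcorner a\urcorner,\ulcorner y\urcorner)$ after the call $y=g(a)$. For a defined function, this is one exchange along its postcondition. For a primitive, we unfold $R_{op}$ at the two components of $a$, and the hypothesis $y=op(a)$ makes the guard valid.

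Either move applies to one factor of a product when the other factors are included in the weights.

We maintain the invariant that the balance on entering $b$ can pay $\#K_b(\ulcorner\vec z\urcorner)$. It holds initially. At each subbody that is not an atom, unfold $K_b$.

- At a tick, we obtain $c+\#K_{b'}(\ulcorner\vec z\urcorner)$ and pay $c$.
- In arm $j$, we instantiate $\vec w$ with the codes of the pattern variables. The path condition makes $\tau_j$ valid.
- At a call, the first summand pays the callee. After the call we instantiate $w$ with $\ulcorner y\urcorner$ and discharge $R_g$. This leaves $\#K_{b'}(\ulcorner\vec z\urcorner,\ulcorner y\urcorner)$.

At a returned atom $a$, we must certify $\#R_f(i,o)\ge\iota$ for fresh $i,o$, where $\iota=[i=\ulcorner x\urcorner\wedge o=\ulcorner a\urcorner]$. The left side can pay $\iota\cdot\#R_f(\ulcorner x\urcorner,\ulcorner a\urcorner)$. All hypotheses on the path to $a$ are still present. We can therefore replay the moves along this path on the $R$ column, with every weight multiplied by $\iota$. The replay ends with $\iota\cdot[\ulcorner a\urcorner=\ulcorner a\urcorner]$, which pays $\iota$. Lemma 3.5 completes the proof. ∎

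### 3.7 Inference

A *sketch* for a first-order program fixes the declarations, the pre- and postconditions, and the inclusions exchanged at each point of each ledger and certificate. It also fixes the atoms summed over in every signature potential and every weight.

The kernels $X_1,\dots,X_r$ of these potentials and weights are unknown. Each is a function of the numeric and Boolean components of the variables in scope, including summation variables. A *solution* is a choice of kernels that makes all ledgers valid. An exchange of weight zero does nothing. Hence one sketch covers all ledgers over given finite stocks of atoms and inclusions, up to given bounds on the number of summations and exchanges.

A *comparison sketch* satisfies three further conditions.

- It uses no numerals as data, no ordinary measures and no global bags, and its only primitives are $<$ and $=$.
- Its given ordinary formulas are Boolean combinations of Boolean variables and comparisons between variables.
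- The entries of its singletons are variables.

The *order type* of a tuple consists of its Boolean entries and the outcomes of all comparisons between its numeric entries.

**Theorem 3.7 (Inference).**

1. Restrict each unknown of a sketch to nonnegative rational combinations of finitely many given kernels. Then the coefficient vectors of solutions are the rational points of a computable polyhedron.
2. Suppose that a comparison sketch has a solution $X$ with bounded kernels. Then it has a solution $X^*$ whose kernels depend only on order types. Moreover, the value of $X_j^*$ on an order type is a value that $X_j$ takes on that order type.

*Proof.* Obligations without unknowns are decided directly. Hypotheses only grow along a path, so truncation has no effect as long as all earlier payments were possible. A ledger or certificate is therefore valid exactly when, after each payment, the signed total of everything received and paid has nonnegative kernels. This gives finitely many constraints
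$$\forall\vec z.\quad H\ \Longrightarrow\ g_0(\vec z)+\sum_ic_i\,[\psi_i]\,X_{j_i}(\vec t_i)\ge0 .\tag{2}$$
Here the $c_i$ are rational, $g_0$ is a rational combination of indicators, and only the $X_j$ are unknown.

(1) Substitute the templates and eliminate $\mathsf{pr}$ as in Lemma 3.1. The conclusion of (2) becomes $(1,\vec\lambda)\cdot\vec g(\vec z)\ge0$, where $\vec\lambda$ is the coefficient vector. After clearing denominators, the set $\{\vec g(\vec z):H\}$ is a Presburger-definable set of integer vectors.

By the theorem of Ginsburg and Spanier [22], such a set is a computable finite union of sets $\vec b+\mathbb N\vec p_1+\dots+\mathbb N\vec p_l$. A linear form is nonnegative on one of these sets exactly when it is nonnegative on $\vec b$ and on every $\vec p_i$. So (2) is equivalent to finitely many linear inequalities in $\vec\lambda$.

(2) Let $k$ be the largest arity of an unknown. Color each set $\{y_1<\dots<y_k\}\subseteq\mathbb N$ by the table of values of all $X_j$ on all tuples formed from $y_1,\dots,y_k$ and Booleans, indexed by the positions of the entries. A bounded kernel takes finitely many values, so there are finitely many colors.

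By Ramsey's theorem, some infinite $Y\subseteq\mathbb N$ has all its $k$-subsets of the same color. The numeric entries of any argument tuple over $Y$ can be padded to a $k$-set with larger elements of $Y$. Hence, over $Y$, each $X_j$ depends only on the order type. Let $X_j^*$ take these values on all tuples of the corresponding order types.

In a comparison sketch, $H$, $g_0$ and the $\psi_i$ depend only on the order type of $\vec z$, and each $\vec t_i$ consists of variables and Boolean constants. Given $\vec z$, choose $\vec z\,'$ over $Y$ with the same order type. Constraint (2) for $X^*$ at $\vec z$ is then constraint (2) for $X$ at $\vec z\,'$, which holds. ∎

There are finitely many order types of each arity, so their indicators can serve as templates in part (1). One linear program thus decides whether a comparison sketch has any bounded solution. By the last sentence of part (2), it also loses nothing against upper bounds on the kernels that depend only on order types.

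## 4 Evaluation

We assess expressiveness through worked derivations and a lower bound for LRT. We have not implemented the system.

### 4.1 Reusable Bags

The examples use $\mathsf{Pow}$, the length $|\ell|$, and three bag measures on lists.

| Measure | On $[\,]$ | On $h::t$ |
|---|---|---|
| $\mathsf{El}$ | $0$ | $\{h\}+\mathsf{El}(t)$ |
| $\mathsf{Rk}$ | $\sum_{a\in\mathsf{Nat}}\{(a,0)\}$ | $\sum_{(a,c)\in\mathsf{Rk}(t)}\{(a,c+[h<a])\}$ |
| $\mathsf{Cmp}$ | $0$ | $\sum_{b\in\mathsf{El}(t)}\{(h,b)\}+\sum_{(a,b)\in\mathsf{Cmp}(t)}[a<h\Leftrightarrow b<h]\{(a,b)\}$ |

The bag $\mathsf{Rk}(\ell)$ pairs each number with the count of smaller elements of $\ell$.

### 4.2 Benchmark Programs

**Merge sort.** We count comparisons. The function `split` maps $[\,]$ to $([\,],[\,])$, and maps $h::t$ to $(h::v,u)$, where $(u,v)$ is the split of $t$. Its postcondition is the hypothesis of (1), and it is preserved by this step.

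The function `merge` has potential $(|x|+|y|-1)^+$ and postcondition $|\nu|=|x|+|y|$. It ticks only when both lists are nonempty, and then recurses on one element fewer.

The function `msort` returns lists of length at most one unchanged. Otherwise it splits, sorts both halves and merges. With the postcondition $|\nu|=|\ell|$, the exchange of Section 2.2 gives a ledger for the potential $W(|\ell|)$. For merge sort on lists, [1] verifies a quadratic bound.

**Range queries.** This program sorts the elements of $y$ that lie below each key of $x$. It ticks only inside `merge`.

```
below (k, l) = match l with
  []   -> []
  h::t -> let r = below (k, t) in if h < k then h::r else r

queries (x, y) = match x with
  []   -> ()
  k::t -> let _ = msort (below (k, y)) in queries (t, y)
```

The postcondition of `below` is $\{(k,|\nu|)\}\sqsubseteq\mathsf{Rk}(\ell)$. To certify it, unfold $\mathsf{Rk}(\ell)$. Then exchange along $\{k\}\sqsubseteq\mathsf{Nat}$ in the empty case, and along the recursive postcondition otherwise. We give `queries` the potential
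$$\sum_{k\in\mathsf{El}(x),\ (a,c)\in\mathsf{Rk}(y),\ p\in\mathsf{Pow}}[a=k]\,(c-p)^+\;=\;\sum_{k\in\mathsf{El}(x)}W\Big(\sum_{b\in\mathsf{El}(y)}[b<k]\Big).$$
Unfolding $\mathsf{El}(x)$ separates the potential of the recursive call from the summand for $k$. An exchange along the postcondition of `below` turns that summand into the potential of `msort`. This bound is multivariate, value-dependent and logarithmic, and it reuses the signature of `msort` unchanged.

**Quicksort.** Let `partition`$(p,\ell)$ split $\ell$ stably into the elements below $p$ and the rest. It ticks once per element, which $\sum_{a\in\mathsf{El}(\ell)}1$ pays for. Its postcondition says that $\mathsf{El}$ and $\mathsf{Cmp}$ of each output equal those of $\ell$, restricted to tuples lying entirely on that side of $p$.

For the output that receives the head $h$, this follows by unfolding and the recursive postcondition. For the other output, the restriction removes the new tuples $h$ and $(h,b)$. It also makes the guard $a<h\Leftrightarrow b<h$ valid, because $p$ separates $h$ from both $a$ and $b$.

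Quicksort with the head as pivot now has potential $\sum_{(a,b)\in\mathsf{Cmp}(\ell)}1$. On $h::t$ it unfolds to
$$\sum_{b\in\mathsf{El}(t)}1+\sum_{(a,b)\in\mathsf{Cmp}(t)}\big([a<h\wedge b<h]+[a\ge h\wedge b\ge h]\big).$$
These terms pay for the partition and the two recursive calls. Every step is an equality, so the potential is the exact number of comparisons on each input. This derivation and that of the join solve comparison sketches. Both therefore lie in the polyhedra that Theorem 3.7 computes from order types.

### 4.3 Discussion and Limitations

No choice of LRT datatypes or measures recovers the bound for the join. Let $J(x,y)$ be the number of matching pairs.

**Proposition 4.1 (Separation).** Let $e$ execute exactly $J(x,y)$ unit ticks, and no others, on lists $x,y$. Suppose that $x{:}T_1,y{:}T_2,\phi\vdash e::S$ in LRT, where $T_1$ and $T_2$ contain all lists of naturals. Let $U(x,y)$ be the total potential of this context. Then there is $k\geq 1$ such that, for every positive multiple $n$ of $k$, some disjoint lists $x,y$ of length $n$ have $U(x,y)\ge n^2/k$.

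*Proof.* Both $T_2$ and $\phi$ see $x$ only through its measure. Thus $U(x,y)=U_1(x)+U_2(\mathcal I(x),y)$ for some functions $U_1,U_2$. Let the measure have $d$ numeric components, and put $k=d+1$.

Each numeric component of $\mathcal I(h::t)$ is a conditional linear term in $h$ and $\mathcal I(t)$. On lists of length $n$ with entries below $N$, each component is therefore at most $c_nN$, where $c_n$ does not depend on $N$. So for fixed $n$ these lists have $O(N^d)$ different measures.

For each $k$-subset of $\{0,\dots,N-1\}$, form the sorted list in which each member occurs $n/k$ times. For large $N$, two of these $\binom Nk$ lists, $x$ and $x'$, have the same measure. Name them so that $U_1(x')\ge U_1(x)$. Choose $a$ occurring in $x$ but not in $x'$, and let $y$ consist of $n$ copies of $a$. Then $x'$ and $y$ are disjoint, and soundness gives
$$U(x',y)\ge U(x,y)\ge J(x,y)=n^2/k .\qquad∎$$

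Our results have three limits. First, completeness is proved only for first-order programs with nonnegative costs. Its bags mirror the program, so it does not produce closed forms, and the value of such a potential need not be computable.

Second, we decide whether a given certificate is correct. We do not decide whether an arbitrary inequality between sums is true.

Third, inference starts from given bags, refinements and certificate shape. The number of order types also grows faster than exponentially in the arity of a kernel.

## 5 Related Work

The closest work is LRT [1] and its predecessor ReSyn [2], whose calculus we adopt. Sums over tuples of list elements appear in [1] as closed forms of inductive potentials, and in multivariate AARA [4] as base polynomials. Later work treats regular recursive types [5] and exponential bounds [6]. Exchanging along a postcondition plays the role of the cost-free types of [4].

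Logarithmic bounds have been automated for tree data structures [7, 8] and for numeric recursive programs [9], using built-in facts about logarithms. TiML [10] checks asymptotic bounds with heuristics for recurrences. The formula for $W(n)$ is classical [20]. Our derivation of it needs only the defining equation of $\mathsf{Pow}$. We know of no earlier system that checks multivariate, value-dependent and logarithmic bounds together in Presburger arithmetic.

The systems dℓPCF [11] and λ-amor [13] have sums in their index languages. They are complete for higher-order programs, relative to an oracle for index inequalities. The idea of mirroring a program by index equations, used in Theorem 3.6, comes from this line of work, especially Dal Lago and Petit [12]. Our theorem covers fewer programs but needs no oracle and includes divergent runs. Xu and Wang [14] separate recursively defined potential functions from types, assuming arithmetic reasoning about those functions. Handley et al. [15] combine liquid types with handwritten proofs, and Grodin et al. [16] combine manual verification with AARA inference.

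Recursively defined bags are an instance of Datalog over semirings [17]. Using Ramsey's theorem to make a function depend only on order types is a standard canonization argument [18]. Ghosh, Hofman and Lasota [19] study linear programs that are finite up to permutations of atoms.

## A Proofs for Soundness

We use three consequences of the definitions and of determinism.

- *Framing.* If $(e,r)\in\mathcal E_k$ with $r$ finite and $s\geq 0$, then for $k$ steps the run from $\langle e,r+s\rangle$ is the run from $\langle e,r\rangle$ with $s$ added to every budget.
- *Monotonicity.* Membership in $\mathcal V_k$ and $\mathcal E_k$ is preserved by decreasing $k$ and by increasing $r$.
- *Expansion.* If $\langle e,r\rangle\mapsto\langle e',r'\rangle$ and $(e',r')\in\mathcal E_{k-1}$, then $(e,r)\in\mathcal E_k$.

Also, $\mathcal E_0$ contains every pair. For $k\ge1$, a value with a finite budget is in $\mathcal E_k$ exactly when it is in $\mathcal V_k$.

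**Proof of Lemma 3.2.** For scalar types we establish three facts.

- If $T\curlyvee T_1\mid T_2$, then the three domains coincide and $\Phi(v:T)=\Phi(v:T_1)+\Phi(v:T_2)$.
- If $T<:T'$ and $\Phi(v:T)$ is defined, then $\Phi(v:T')$ is defined and is no larger.
- $\Phi(v:m\times T)=m\,\Phi(v:T)$, with the same domain.

The proof is by induction on the type. Refinements and outermost potentials are handled by Lemma 3.1(2). Products and type variables are immediate.

For $D^\theta$, use an inner induction on $v$, for all values of the annotations at once. The three terms defining $\Phi$ are handled in turn: the content by the outer hypothesis, $\pi_j$ by additivity or monotonicity, and the children by the same property of $\lhd_j$ and the inner hypothesis. Additivity implies that both functions preserve zero and commute with finite multiples, which gives the third fact.

(1) For scalar types, use the first fact. For an arrow, keep the witness $c$ and split $\phi+mc=(\phi_1+m_1c)+(\phi_2+m_2c)$. In the potential-free case, the required amount is finite and equal to twice itself, so it is zero. Schemas require no budget. Contexts are treated entry by entry.

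(2) For scalar types, use the second fact. For arrows, use induction on subtyping and keep $c$. An argument of the smaller argument type satisfies its refinement and belongs to the larger one. The induction hypothesis therefore applies to the result types. Neither $m$ nor $\phi$ increases. The inclusion for $\mathcal E_k$ follows from those for $\mathcal V_j$ with $j\le k$.

(3) The amount required by each entry scales by $m$. This is the third fact for scalar entries, and is immediate for the others.

(4) Use induction on $S$. For $[a/x]$, note that values satisfy the equations of their measures. For $[U/\alpha]$, the case $m\cdot\alpha$ is the third fact. Moving a refinement or potential to the enclosing type changes neither the domain nor the value of $\Phi$. ∎

**Proof of Lemma 3.3.** We use induction on the derivation, for all $k,\eta,r$ at once. Whenever a rule shares its context, split $r=r_1+r_2$ by Lemma 3.2(1).

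*Atoms and variables.* A-Var, A-Lit and Var are immediate. A-Pair and A-Cons add up the terms in the definition of $\Phi$. For Atom, $\nu\doteq a$ holds when $\nu$ is $\eta a$. For Op, take $c=0$. For Imp, no $\eta$ satisfies the context.

*Ticks.* For Tick-P we have $r\ge c$ and $(\eta,r-c)\Vdash_k\Gamma$. For Tick-N we have $(\eta,r-c)\Vdash_k\Gamma,-c$. Apply the induction hypothesis and expansion.

*Branches.* The first premise shows that $\eta a$ is a value of the right type, so the term steps to one arm. The path condition of that arm holds. For Cond, the budget remains $r$. For MatP and MatD, extend $\eta$ with the components of $\eta a$. By the definition of $\Phi$, the budget $r_1$ covers the new entries. In MatD these are
$$\Theta_j=x_0{:}T_j,\ \ \overrightarrow{x_i{:}D^{\lhd_j(x_0)(\theta).i}},\ \ a\doteq C_j(x_0,\langle\vec x\rangle),\ \ \pi_j(x_0)(\theta).$$
Apply the induction hypothesis and expansion.

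*Let.* We have $(\eta e_1,r_1)\in\mathcal E_k[S]\eta$. By framing, the run from $r$ follows that of $\eta e_1$ with $r_2$ set aside. Suppose that it reaches a value $v$ after $j<k$ steps, with budget $r_1'+r_2$. Then $(v,r_1')\in\mathcal V_{k-j}[S]\eta$, so $(\eta[x\mapsto v],r_1'+r_2)\Vdash_{k-j}\Gamma_2,x{:}S$. Apply the induction hypothesis for $e_2$ and expansion.

*App.* The function has a witness $c\le r_1$, and $(\eta\hat a_2,r_2)\in\mathcal V_k[T_x]\eta$. The definition of the arrow type, monotonicity and Lemma 3.2(4) give the claim.

*Abs and Abs-Lin.* For Abs take $c=0$. For Abs-Lin with $m\ge1$ take $c=r/m$. In both cases Lemma 3.2 gives $(\eta,c)\Vdash_k\Gamma$. If $j\le k$ and $(u,s)\in\mathcal V_j[T_x]\eta$, then $(\eta[x\mapsto u],c+s)\Vdash_j\Gamma,x{:}T_x$. Apply the induction hypothesis and expansion. For $m=0$, take $c=\infty$.

*Fix.* We have $(\eta,0)\Vdash_k\Gamma$. Let $v$ be the closed fixpoint. We show $(v,0)\in\mathcal V_j[S]\eta$ with witness $c=0$, by induction on $j\le k$. The case $j=0$ is trivial.

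Fix an interpretation of $\vec\alpha$, an index $1\le i\le j$ and $(u,s)\in\mathcal V_i[T_x]$. By the inner hypothesis, mapping $f$ to $v$ and $x$ to $u$ satisfies the premise's context at index $i-1$ with budget $s$. So the body is in $\mathcal E_{i-1}$, and expansion puts $(\mathsf{app}(v,u),s)$ in $\mathcal E_i$.

*Structural rules.* For Gen, apply the induction hypothesis under each interpretation of $\alpha$, and lower the budget to zero by Lemma 3.2(1). Inst follows from Lemma 3.2(4) and monotonicity. Sub follows from Lemma 3.2(2).

For Transfer, $(\eta,r)\Vdash_k\Gamma$ says that $r$ covers $\mathsf{free}(\Gamma)$ plus a budget for $|\Gamma|$. Lemma 3.1(2) then gives $(\eta,r)\Vdash_k\Gamma'$. For Relax, the value of $\phi'$ is finite, and framing carries it through the run. ∎

## B Proof of Lemma 3.5

Let $\Delta$ be a potential-free context and $a$ an atom of simple type $B$. We first show
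$$\Delta\models\chi[a/\nu]\quad\Longrightarrow\quad\Delta,\phi[a/\nu]\vdash a::\{B\mid\chi\}^\phi .\tag{3}$$
Atom and Relax give the type $\{B\mid\nu\doteq a\}^{\phi[a/\nu]}$, with Transfer supplying the zero potentials required by A-Cons.

Under the hypothesis $\nu\doteq a$, any potential $F$ can be converted into $F[a/\nu]$ and back. Bag atoms are replaced one at a time by exchanges along the inclusions in $\nu\doteq a$. Kernels agree because $\mathcal I(\nu)=\mathcal I(a)$. Apply this to $\phi$ and to both sides of each inclusion in $\chi$. Lemma 3.1(3) and Sub then give (3).

We now show, by induction on $b$, that a ledger entering $b$ with context $\Delta$ and balance $F$ yields $\Delta,F\vdash b::T$, where $T$ is the declared result type.

- Exchanges are instances of Transfer.
- For a nonnegative tick, Transfer splits $F$ into $F-c$ and $c$, and Tick-P applies. For a negative tick, use Tick-N and merge the two free potentials by Transfer.
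- A conditional uses Cond. A match uses MatP or MatD, sharing all of $F$ to the arms.
- At a call whose argument potential is $P$, Transfer splits $F$ into $P$ and $F-P$. Let gives $P$ to the call, which is typed by (3), Sub and App. Transfer adds the result potential to $F-P$, and the induction hypothesis types the continuation.
- A returned atom uses Transfer and (3).

Finally, the context of earlier functions is potential-free, so Fix applies to each definition. Transfer turns the potential of the parameter into the initial balance. ∎
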